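# ACCELERATION WITH GRADIENT ERRORS REDUCES TO THE CASE OF A ZERO GRADIENT

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (n.d.) obtained Nesterov's method from a differential equation with Hessian damping, and proved that the accelerated rates survive gradient errors which decay fast enough. We give a simpler proof. Once errors are allowed, the Liapunov inequality for one step has a symmetry: a linear function can be moved from the objective into the error. It is therefore enough to treat a step taken where the gradient vanishes, and there the inequality comes down to one perfect square.

The same lemma serves the convex and strongly convex cases. It gives the decay of the perturbed Liapunov functions, the boundedness of the iterates and the rates, with explicit constants and without a Gronwall lemma.

## 1 Introduction

Anonymous (n.d.), which we call the source paper, added Hessian damping to the ordinary differential equation (ODE) of Su et al. (2014). For a convex, $L$-smooth function $f$, the resulting equation is

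$$\ddot x+\frac3t\dot x+\nabla f(x)=-\frac1{\sqrt L}\Big(D^2f(x)\dot x+\frac1t\nabla f(x)\Big),\tag{H-ODE}$$

and its counterpart for $\mu$-strongly convex $f$ is

$$\ddot x+2\sqrt\mu\,\dot x+\nabla f(x)=-\frac1{\sqrt L}\Big(D^2f(x)\dot x+\sqrt\mu\,\nabla f(x)\Big).\tag{H-ODE-SC}$$

Theorems 2.4 and 2.6 of that paper identify explicit discretizations of these equations with Nesterov's method. Theorems 4.2 and 4.7 show that acceleration persists when $\nabla f(y_k)$ is replaced by $g_k=\nabla f(y_k)+e_k$. We regard Theorem 4.7, the strongly convex result which that paper singles out as new, as the main theorem. It is Theorem 4.5 below. We also prove the other three. A few misprints in the original statements are corrected in Appendix A.

Our proof makes use of the error. A step of the algorithm sees only the sum $g_k$, and the inequality we need is unaffected by how that sum is divided between gradient and error. We may therefore count all of $g_k$ as error. Then $y_k$ is a minimum point, $f$ lies between two quadratics centered there, and one square remains. The reduction is not available if only exact gradients are considered.

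The rates with errors go back to Schmidt et al. (2011); see also Attouch & Chbani (2015). The proofs known to us have two stages, and we shorten both.

The first stage is an estimate for one step. Even for exact gradients, the concise proof of Liu (2025, Theorem 8) expands a square into six terms, applies a three-point identity, and checks that the remaining multiples of $\nabla f(y_k)$ cancel. Laborde & Oberman (2019, Proposition 3.2) carry the errors through such a computation in two lemmas. The other short route first proves a three-point inequality for a gradient step. It then applies this at suitable comparison points (Beck & Teboulle, 2009; with errors, Salzo, 2025, Lemma 3.3), or to a reparametrized objective, as in the very short proof for exact gradients and convex $f$ reported by Gasnikov et al. (2026, Section 4.5). Our reduction leaves no gradient terms to cancel, and needs no preliminary inequality for gradient steps.

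The second stage bounds the iterates. This is usually done by summing the estimates and applying a discrete Gronwall or Bihari–LaSalle lemma, as in the source paper, Schmidt et al. (2011) and Salzo (2025, Lemma 3.4). Taking a square root before summing makes that lemma unnecessary. Several of the papers just cited also allow proximal terms or variable steps, which we do not consider.

Most ingredients are classical. The Liapunov functions are those of Su et al. (2014) and Wilson et al. (2016), with the perturbations of the source paper. An error term of the same form appears in Cohen et al. (2018). Subtracting a tangent plane to create a minimum point is the device used for co-coercivity in Nesterov (2013, Theorem 2.1.5). The interplay of identity (2) below with the linearization of $f$ underlies Tseng (2008) and Lan (2012). Convexity of the squared norm is used as in Lin et al. (2015), and we claim no priority for the elementary square root step. Our contribution is the reduction to a zero gradient by exchanging gradient for error, which we have not seen used for this purpose.

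## 2 From the ODE to a common step

Throughout, $f:\mathbb R^d\to\mathbb R$ is differentiable and satisfies

$$\frac\mu2|u-y|^2\le f(u)-f(y)-\langle\nabla f(y),u-y\rangle\le\frac L2|u-y|^2\qquad\text{for all }u,y,\tag{1}$$

where $L>0$ and $0\le\mu\le L$. The convex case is $\mu=0$. The initial points $x_0,v_0$ and the errors $e_k$ are arbitrary, so for random errors the results hold path by path. We write $g_k=\nabla f(y_k)+e_k$. The time step is $h=1/\sqrt L$, as in all four theorems of the source paper.

**Definition 2.1.** *Let $0<\theta\le1$. The $\theta$-step from $(x,w)$ with error $e$ is*

$$y=(1-\theta)x+\theta w,\qquad g=\nabla f(y)+e,\qquad x^+=y-\frac gL,\qquad v^+=w-\frac g{\theta L}.\tag{Step}$$

These formulas give

$$x^+=(1-\theta)x+\theta v^+.\tag{2}$$

Both schemes of the source paper consist of such steps.

### 2.1 Convex case

With $t_k=h(k+2)$ and $\lambda_k=2h/t_k$, the scheme is

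$$y_k=x_k+\lambda_k(v_k-x_k),\qquad x_{k+1}=y_k-\frac h{\sqrt L}g_k,\qquad v_{k+1}=v_k-\frac{ht_k}2g_k.\tag{FE-C}$$

This is the $\theta_k$-step from $(x_k,v_k)$, with $\theta_k=\lambda_k=2/(k+2)$.

### 2.2 Strongly convex case

With $\theta=h\sqrt\mu$ and $\lambda=\theta/(1+\theta)$, the scheme is

$$\begin{aligned}y_k&=x_k+\lambda(v_k-x_k),&\qquad x_{k+1}&=y_k-\frac h{\sqrt L}g_k,\\ w_k&=v_k+\lambda(x_k-v_k),& v_{k+1}&=w_k-\frac h{\sqrt\mu}g_k.\end{aligned}\tag{FE-SC}$$

Since $\lambda=\theta(1-\lambda)$, we have the symmetric relations

$$y_k=(1-\theta)x_k+\theta w_k,\qquad w_k=(1-\theta)v_k+\theta y_k.\tag{3}$$

By the first of them, (FE-SC) is the $\theta$-step from $(x_k,w_k)$.

### 2.3 The ODEs and Nesterov's method

This subsection recovers Theorems 2.4 and 2.6 of the source paper. It is not needed for the rates. First order forms of Hessian damping are due to Alvarez et al. (2002), and Chen & Luo (2019) give a related system covering both cases.

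**Lemma 2.2.** *Let $f$ be $C^2$. The system*

$$\dot x=a(v-x)-\frac1{\sqrt L}\nabla f(x),\qquad \dot v=\frac\mu a(x-v)-\frac1a\nabla f(x)\tag{1st-ODE}$$

*is equivalent to* (H-ODE) *when $a=2/t$ and $\mu=0$, and to* (H-ODE-SC) *when $a=\sqrt\mu>0$.*

*Proof.* Put $p=\dot x+\nabla f(x)/\sqrt L$. The first equation says $v=x+p/a$. With this $v$, the second reads
$$\dot p+\frac{\mu-\dot a}{a}\,p+a\dot x+\nabla f(x)=0.$$
The coefficient of $p$ is $1/t$ in the first case and $\sqrt\mu$ in the second, which gives the two ODEs. ∎

For $e_k=0$, (FE-C) and (FE-SC) are the Euler discretizations of (1st-ODE) used in the source paper. The gradient is taken at $y_k$, and in (FE-SC) the coupling $h\sqrt\mu$ is replaced by $\lambda=h\sqrt\mu+O(h^2)$.

**Theorem 2.3.** *For $e_k=0$, both schemes are equivalent to Nesterov's method*

$$x_{k+1}=y_k-\frac1L\nabla f(y_k),\qquad y_{k+1}=x_{k+1}+\beta_k(x_{k+1}-x_k),$$

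*with $\beta_k=k/(k+3)$ for* (FE-C) *and $\beta_k=(1-\theta)/(1+\theta)$ for* (FE-SC).

*Proof.* Write $\theta_k=\theta$ and $\lambda_k=\lambda$ for (FE-SC). In both cases, (2) gives
$$y_{k+1}-x_{k+1}=\lambda_{k+1}(v_{k+1}-x_{k+1})=\lambda_{k+1}\frac{1-\theta_k}{\theta_k}(x_{k+1}-x_k),$$
and the last coefficient is $\beta_k$. Every run of Nesterov's method arises in this way, because $(x_0,v_0)\mapsto(x_0,y_0)$ is a bijection. ∎

## 3 Liapunov analysis

**Lemma 3.1.** *For every $\theta$-step and every point $z$,*

$$\begin{aligned}&f(x^+)-f(z)+\theta\langle e,v^+-z\rangle+\frac{L\theta^2}2|v^+-z|^2\\&\qquad\le(1-\theta)\big(f(x)-f(z)\big)+\frac{L\theta^2}2|w-z|^2-\frac{\theta\mu}2|y-z|^2.\end{aligned}\tag{4}$$

*Proof.* Add an affine function of slope $q$ to $f$, and subtract $q$ from $e$. This preserves (1), $g$ and all the points. The left side of (4) changes by $\langle q,x^+-z-\theta(v^+-z)\rangle$ and the right side by $(1-\theta)\langle q,x-z\rangle$. These are equal by (2).

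We may therefore assume $f(y)=0$ and $\nabla f(y)=0$, so that $e=g$. Now (1) gives $f(x^+)\le|g|^2/(2L)$, $f(x)\ge0$ and $f(z)\ge\frac\mu2|y-z|^2$. Hence (4) follows from

$$\frac{|g|^2}{2L}+\theta\langle g,v^+-z\rangle+\frac{L\theta^2}2|v^+-z|^2=\frac{L\theta^2}2\Big|\frac g{\theta L}+v^+-z\Big|^2=\frac{L\theta^2}2|w-z|^2.\qquad∎$$

**Remark 3.2.** Adding an affine function moves the minimizers of $f$. This does no harm, because $z$ is an arbitrary point and is held fixed.

To pass from one step to a rate, we use the following fact for $A,B,c\ge0$:

$$A\le B+c\sqrt A\quad\Longrightarrow\quad\sqrt A\le\sqrt B+c.\tag{5}$$

It is clear if $A\le B$. Otherwise, divide by $\sqrt A$ and use $B/\sqrt A\le\sqrt B$.

## 4 Accelerated method with gradient errors

Let $x^*$ be a minimizer of $f$, and let $f^*=f(x^*)$.

### 4.1 Convex case

**Definition 4.1.** *For* (FE-C), *let $\tilde E_k=E_k+I_k$, where*

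$$E_k=t_{k-1}^2\big(f(x_k)-f^*\big)+2|v_k-x^*|^2,\qquad I_k=2h\sum_{i=0}^{k-1}t_i\langle e_i,v_{i+1}-x^*\rangle.$$

**Theorem 4.2.** *For all $k\ge0$,*

$$\tilde E_{k+1}\le\tilde E_k,\qquad \sqrt{E_k}\le\sqrt{E_0}+\frac{\sqrt2}L\sum_{i=0}^{k-1}(i+2)|e_i|.$$

*In particular, if $\sum_i i|e_i|<\infty$, then $M:=\sup_{i\ge1}|v_i-x^*|$ is finite.*

*Proof.* Take $z=x^*$ and $\mu=0$ in (4), and multiply by $t_k^2$. Since $\theta_kt_k=2h$ and $(1-\theta_k)t_k^2=t_{k-1}^2-h^2$, we get

$$E_{k+1}+2ht_k\langle e_k,v_{k+1}-x^*\rangle\le E_k-h^2\big(f(x_k)-f^*\big).\tag{6}$$

Adding $I_k$ proves the first claim. Since $|v_{k+1}-x^*|\le\sqrt{E_{k+1}/2}$, (5) and (6) give $\sqrt{E_{k+1}}\le\sqrt{E_k}+\sqrt2\,ht_k|e_k|$. Summing proves the rest. ∎

**Corollary 4.3.** *If $\sum_i i|e_i|<\infty$, then for $k\ge1$,*

$$f(x_k)-f^*\le\frac{2L|v_0-x^*|^2+2M\sum_{i\ge0}(i+2)|e_i|}{(k+1)^2}.$$

*Proof.* By (6) at $k=0$, we have $\tilde E_1\le2|v_0-x^*|^2$. Hence $E_k\le2|v_0-x^*|^2+|I_k|$. Bound $|I_k|$ by Cauchy–Schwarz and divide by $t_{k-1}^2=(k+1)^2/L$. ∎

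The numerator is at most the constant in Corollary 4.3 of the source paper.

### 4.2 Strongly convex case

Here $\theta=\sqrt{\mu/L}$, and we put $\rho=1-\theta$. Statements containing negative powers of $\rho$ presuppose $\mu<L$, as they do in the source paper.

**Definition 4.4.** *For* (FE-SC), *let $\tilde E_k=E_k+I_k$, where*

$$E_k=f(x_k)-f^*+\frac\mu2|v_k-x^*|^2,\qquad I_k=\theta\sum_{i=0}^{k-1}\rho^{k-1-i}\langle e_i,v_{i+1}-x^*\rangle.$$

**Theorem 4.5.** *For all $k\ge0$, we have $\tilde E_{k+1}\le\rho\tilde E_k$ and*

$$E_k\le\rho^k\Big(\sqrt{E_0}+\sqrt{2/L}\,\sum_{i=0}^{k-1}\rho^{-(i+1)/2}|e_i|\Big)^2.\tag{7}$$

*If $S:=\sum_{i\ge0}\rho^{-(i+1)}|e_i|$ is finite, then so is $M:=\sup_{i\ge0}|v_i-x^*|$, and*

$$f(x_k)-f^*+\frac\mu2|v_k-x^*|^2\le(E_0+\theta MS)\,\rho^k.\tag{8}$$

*Proof.* By (3) and convexity of the squared norm,
$$|w_k-x^*|^2-\theta|y_k-x^*|^2\le\rho|v_k-x^*|^2.$$
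Since $L\theta^2=\mu$, (4) with $z=x^*$ gives

$$E_{k+1}+\theta\langle e_k,v_{k+1}-x^*\rangle\le\rho E_k.\tag{9}$$

Adding $\rho I_k$ yields $\tilde E_{k+1}\le\rho\tilde E_k$. Next, $\theta|v_{k+1}-x^*|\le\sqrt{2E_{k+1}/L}$, so (5) and (9) give
$$\sqrt{E_{k+1}}\le\sqrt{\rho E_k}+\sqrt{2/L}\,|e_k|,$$
which iterates to (7). If $S<\infty$, then (7) bounds $E_k$ by $(\sqrt{E_0}+\sqrt{2/L}\,S)^2$, so $M<\infty$. Finally,
$$E_k=\tilde E_k-I_k\le\rho^kE_0+\theta MS\rho^k.\qquad∎$$

**Remark 4.6.** The source paper has the constant $E_0+MS$ in (8). Since $\theta\le1$, its bound follows from ours. By (7), the rate $\rho^k$ needs only the weaker condition $\sum_i\rho^{-i/2}|e_i|<\infty$, which is that of Schmidt et al. (2011, Proposition 4). When $v_0=x_0$, we have $E_0\le2(f(x_0)-f^*)$, so (7) recovers the smooth case of their estimate with $\sqrt{2/L}$ in place of $\sqrt{2/\mu}$.

## References

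F. Alvarez, H. Attouch, J. Bolte, and P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *Journal de Mathématiques Pures et Appliquées*, 81(8), 2002.

Anonymous. Nesterov's method is the discretization of a differential equation with Hessian damping. Manuscript under double-blind review, n.d.

H. Attouch and Z. Chbani. Fast inertial dynamics and FISTA algorithms in convex optimization. Perturbation aspects. arXiv:1507.01367, 2015.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

L. Chen and H. Luo. First order optimization methods based on Hessian-driven Nesterov accelerated gradient flow. arXiv:1912.09276, 2019.

M. B. Cohen, J. Diakonikolas, and L. Orecchia. On acceleration with noise-corrupted gradients. In *International Conference on Machine Learning*, 2018.

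A. V. Gasnikov, A. Yu. Gornov, D. M. Dvinskikh, Yu. V. Dorn, D. I. Kamzolov, Yu. V. Maximov, V. V. Matyukhin, and R. F. Hildebrand. How to look inside the black box: A survey of Yu. E. Nesterov's contributions. arXiv:2611.07114, 2026.

M. Laborde and A. M. Oberman. Nesterov's method with decreasing learning rate leads to accelerated stochastic gradient descent. arXiv:1908.07861, 2019.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133:365–397, 2012.

Q. Lin, Z. Lu, and L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. *SIAM Journal on Optimization*, 25(4), 2015.

J. Liu. A concise Lyapunov analysis of Nesterov's accelerated gradient method. arXiv:2502.17373, 2025.

Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2013.

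S. Salzo. The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665, 2025.

M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *Advances in Neural Information Processing Systems*, 2011. arXiv:1109.2415.

W. Su, S. Boyd, and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. In *Advances in Neural Information Processing Systems*, 2014.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

A. C. Wilson, B. Recht, and M. I. Jordan. A Lyapunov analysis of momentum methods in optimization. arXiv:1611.02635, 2016.

## A Corrections to the original statements

Three statements of the source paper fail as printed. The numbering in this appendix is that of the source paper, and all examples have $d=1$.

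1. **Theorem 4.7** prints $\tilde E_{k+1}\le\rho^k\tilde E_k$, while its proof concludes $\tilde E_{k+1}\le\rho\tilde E_k$, the form proved here. Take $f(u)=\mu u^2/2$ with $0<\mu<L$, no errors, $x_0=1$ and $v_0=0$. Then $v_k=0$ and $x_k=\rho^k$, so $\tilde E_{k+1}=\rho^2\tilde E_k>0$. The printed form fails for $k\ge3$.

2. **Definition 4.1** gives $\langle e_i,v_{i+1}-x^*\rangle$ the weight $2ht_{i+1}$, while the proof of Theorem 4.2 uses $2ht_i$, as we do. Take $f=0$, $L=1$, $x^*=0$, $x_0=v_0=3$, $e_0=1$ and no later errors. The printed weight gives $\tilde E_1=20>18=\tilde E_0$.

3. **Corollary 4.3** includes $k=0$. That case follows from smoothness when $v_0=x_0$. It fails if $L<1/2$, $v_0=x^*$, $f(x_0)>f^*$ and there are no errors.

We also read $|e_i|$ for $e_i$ in condition (13) and in the constant of Theorem 4.7, read $y_{k+1}$ on the left of the second line of (Nest), and omit the stray factor $\lambda$ in the first line of (FE-SC).
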